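# The Impossibility of an Effective Characterization of Uncertainty Measures for the Dempster-Shafer Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

In probability theory, every symmetric, expansible, additive and subadditive measure of uncertainty is a combination of two entropies. This paper shows that the Dempster-Shafer Theory admits no theorem of this kind. Harmanec's requirements are adopted, with total ignorance about two alternatives weighing more than a fair coin by any fixed amount. It is then undecidable whether one belief function is at most as uncertain as another under all admissible measures. Moreover, no computable list of measures generates all admissible ones, even if mixtures and limits are allowed.

## 1 Introduction

Aczél, Forte and Ng [1] proved that the symmetric, expansible, additive and subadditive functions of finite probability distributions are the non-negative combinations of the Shannon and Hartley entropies. A comparable foundation has long been sought for the Dempster-Shafer Theory (DST), where a recent survey counts 65 proposed measures [17]. Harmanec [9] carried the four requirements over to DST and added continuity, monotonicity and normalization. He proved that the measure $AU$ of [10] is the smallest one satisfying them.

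Normalization in DST involves two units: the uncertainty $a$ of a fair coin, and the uncertainty $b$ of total ignorance about two alternatives. Harmanec chose $a=b=1$, but many authors take $a<b$. The generalized Hartley measure $GH$ [6] has units $(0,1)$. The measure $AU+GH$ of Maeda and Ichihashi [15] has units $(1,2)$. Jiroušek and Shenoy [12] require ignorance to be strictly more uncertain than a uniform distribution. Ramer [18] characterized $GH$ with the help of a branching axiom, and Bronevich and Klir [4] studied the cone of all measures for a related system of axioms.

One would therefore like a description of all measures satisfying Harmanec's structural requirements, perhaps as mixtures of $AU$, $GH$ and some further families. We prove that no effective description exists. For every choice of units $0\le a<b$:

- Neither the comparisons "$\mathcal U(m)\le\mathcal U(m')$ for all measures $\mathcal U$" that hold, nor those that fail, can be enumerated by an algorithm (Theorem 9).
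- For every computable list of measures, there is a comparison on which the whole list agrees and which some measure with units $(a,b)$ strictly reverses (Theorem 10).

The case $a=b$ is not treated here.

The proof translates problems about finite permutations into comparisons of belief functions. Undecidability then follows from a theorem of Kharlampovich [13]. The statements about failing comparisons and computable lists use the theorem by which Bowen, Chapman, Lubotzky and Vidick refuted the Aldous-Lyons conjecture [2, 3].

Undecidability is known for conditional inequalities of the Shannon entropy [14], where the measure is fixed and the distributions vary. It is also known for resource theories whose allowed operations are part of the input [19]. In our problem the axioms are fixed, and the input is two finite belief functions.

## 2 Notation and Basic Definitions

Frames are finite and non-empty, logarithms are binary, $H$ is the Shannon entropy, and $[N]=\{1,\dots,N\}$. We abbreviate "recursively enumerable" to r.e.

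A *basic probability assignment* (bpa) $m$ on $X$ is the law of a random non-empty set $S\subseteq X$. Its *support* is the union of its focal elements. It is *Bayesian* if $S$ is always a singleton, and *rational* if all its masses are rational. The vacuous bpa $\mathrm{vac}_X$ has $S=X$. Discounting is written
$$m^{(\varepsilon)}=(1-\varepsilon)m+\varepsilon\,\mathrm{vac}_X .$$
The product $m\otimes m'$ is the law of $S\times S'$ for independent $S$ and $S'$.

For a map $f$ on $X$, let $f(m)$ be the law of $f(S)$. We also allow $f$ to be random. It is then independent of $S$, and $f(m)$ includes the averaging over $f$. The *marginals* of a bpa on $X_1\times X_2$ are its images under the two projections.

We write $m\preceq m'$ if the two random sets can be coupled so that $S\subseteq S'$. This relation is transitive, and is preserved by images, products and mixtures.

Finally, $GH(m)=\mathbb E\log|S|$, and $AU(m)$ is the largest entropy of a random point that can be coupled with $S$ so as to lie in $S$. This agrees with the usual definition by [9, Theorem 5].

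## 3 Axioms and Units

In this notation, the requirements of [9] read as follows.

**(R0) Functionality.** $\mathcal U(m)$ is a real number for every bpa $m$ on every frame.

**(R1) Label Independency.** $\mathcal U(f(m))=\mathcal U(m)$ for every bijection $f$.

**(R2) Continuity.** $\mathcal U$ is continuous on the bpa's of each fixed frame.

**(R3) Expansibility.** $\mathcal U(f(m))=\mathcal U(m)$ for every inclusion $f$ of one frame in another.

**(R4) Subadditivity.** If $m$ has marginals $m_1,m_2$, then $\mathcal U(m)\le\mathcal U(m_1)+\mathcal U(m_2)$.

**(R5) Additivity.** $\mathcal U(m_1\otimes m_2)=\mathcal U(m_1)+\mathcal U(m_2)$.

**(R6) Monotone Dispensability.** If $m\preceq m'$, then $\mathcal U(m)\le\mathcal U(m')$.

Harmanec states (R6) for a single transfer of mass to a superset. This is equivalent, because a coupling consists of finitely many such transfers. He asks for continuity only along single transfers. Our results hold for either form of (R2), since we never assume it and we construct measures with the stronger form.

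**Definition 1** *The class $\mathcal M(a,b)$ consists of the functions satisfying (R0)–(R6) whose value is $a$ on the uniform Bayesian bpa on $\{0,1\}$ and $b$ on $\mathrm{vac}_{\{0,1\}}$. We write $m\le_{a,b}m'$ if $\mathcal U(m)\le\mathcal U(m')$ for all $\mathcal U\in\mathcal M(a,b)$.*

Harmanec's normalizations (R7) and (R8) say that $a=1$ and $b=1$. We have $AU\in\mathcal M(1,1)$ by [9, Theorem 6]. It satisfies our form of (R2) because the set of distributions over which entropy is maximized varies continuously with $m$. Non-negative linear combinations preserve (R0)–(R6).

## 4 Implications of the Axioms and a Construction of Measures

We first record three consequences of the requirements. The second is [9, Theorem 1].

**Theorem 1** *Let $\mathcal U$ satisfy (R0), (R1) and (R3)–(R6).*

*(i) If the map $(f_1,\dots,f_k)$ is injective on the frame of $m$ and $f_j(m)\preceq m_j$ for all $j$, then $\mathcal U(m)\le\sum_j\mathcal U(m_j)$.*

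*(ii) $\mathcal U\ge0$.*

*(iii) If $m_1,\dots,m_k$ have a common frame and average $\bar m$, then $\sum_j\mathcal U(m_j)\le k\,\mathcal U(\bar m)$.*

**Proof.** For (i), embed the frame in the product using (R1) and (R3), then apply (R4) repeatedly and (R6). For (ii), take $f_1=f_2=\mathrm{id}$.

For (iii), let $r$ be the uniform Bayesian bpa on $\mathbb Z_k$. Apply (i) to $m_1\otimes\dots\otimes m_k\otimes r$, using the $k$ maps $(x,y)\mapsto x_{j+y}$, with indices modulo $k$, and the map $(x,y)\mapsto y$. The first $k$ images equal $\bar m$ and the last equals $r$. Use (R5) and cancel $\mathcal U(r)$. ∎

Part (i) suggests building measures from costs of encoding. Duality between asymptotic costs and additive monotone functions is a familiar idea [8, 20]. Here we must also obtain (R4) and (R2).

**Definition 2** *A price function $c$ assigns a non-negative real number to every bpa. An encoding of $m$ is a list of bpa's $m_1,\dots,m_k$ together with jointly distributed random maps $f_1,\dots,f_k$, such that $f_j(m)\preceq m_j$ for all $j$ and $(f_1,\dots,f_k)$ is always injective on the support of $m$. Its cost is $\sum_j c(m_j)$. Let $C(m)$ be the infimum of these costs, and put*
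$$D(m)=\inf_N \frac{C(m^{\otimes N})}{N}.$$

**Theorem 2** *Suppose that $c(m^{(\varepsilon)})\to0$ as $\varepsilon\downarrow0$ for every Bayesian $m$. Then for every bpa $\mu$ there is a function $\mathcal V$ satisfying (R0)–(R6) such that $\mathcal V(\mu)\ge D(\mu)$ and*
$$0\le \mathcal V(m)\le c(m^{(\varepsilon)})\quad\text{for all }m\text{ and }0<\varepsilon\le1 .$$
*In particular, $\mathcal V$ vanishes on Bayesian bpa's.*

**Proof.** *Step 1: properties of $D$.* Encodings can be transported along injections. An encoding of $m'$ also encodes every $m\preceq m'$. Encodings of two marginals, composed with the projections, together encode the joint bpa. Thus $C$ satisfies (R1), (R3), (R4) and (R6). The identity map shows that $C\le c$.

Also $C(m)\le C(m\otimes m')$. Indeed, take an encoding of the product, draw $S'$ according to $m'$, and pick a point $x'\in S'$. The random maps $f_j(\cdot,x')$ encode $m$.

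By Fekete's lemma, the infimum defining $D$ is a limit. Hence $D$ inherits all these properties, and $D(m^{\otimes n})=nD(m)$.

Let $m$ have marginals $m_1,m_2$, and let $r$ be any bpa. Write the points of the frame of $(m\otimes r)^{\otimes2}$ as $(x_1,x_2,z,x_1',x_2',z')$. The marginals on $(x_1,x_2',z)$ and on $(x_1',x_2,z')$ both equal $m_1\otimes m_2\otimes r$. Therefore
$$D(m\otimes r)\le D(m_1\otimes m_2\otimes r).\tag{1}$$

*Step 2: additivity.* Identify bpa's that differ by a bijection of their supports. They then form a commutative monoid under $\otimes$. Every commutative monoid has an invariant mean [5], that is, a positive, normalized, translation-invariant linear functional $\mathbf M$ on its bounded real functions. Let $\operatorname{Lim}$ be a Banach limit. Put
$$\Delta_m(r)=D(m\otimes r)-D(r)\in[0,D(m)],$$
$$\mathcal U(m)=\mathbf M_r\operatorname{Lim}_n\frac1n\sum_{k=0}^{n-1}\Delta_m(r\otimes\mu^{\otimes k}).$$
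Then $0\le\mathcal U\le c$, and $\mathcal U$ satisfies (R1), (R3) and (R6). The identity
$$\Delta_{m\otimes m'}(r)=\Delta_m(m'\otimes r)+\Delta_{m'}(r)$$
and the invariance of $\mathbf M$ give (R5). Now (1) gives (R4).

For $m=\mu$, the sum telescopes to $D(r\otimes\mu^{\otimes n})-D(r)$. This lies between $nD(\mu)-D(r)$ and $nD(\mu)$, so $\mathcal U(\mu)=D(\mu)$.

*Step 3: continuity.* By (R6), $\mathcal U(m^{(\varepsilon)})$ is non-decreasing in $\varepsilon$. Define
$$\mathcal V(m)=\lim_{\varepsilon\downarrow0}\mathcal U(m^{(\varepsilon)})\ge\mathcal U(m).$$
The stated bounds follow, and so do (R1), (R4) and (R6). Requirement (R5) follows from
$$(m\otimes m')^{(\varepsilon^2)}\preceq m^{(\varepsilon)}\otimes m'^{(\varepsilon)}\preceq(m\otimes m')^{(2\varepsilon)}.$$

For (R3), let $m'$ be $m$ regarded on a larger frame $X'\supset X$. Choose a retraction $X'\to X$, and pair it with the map that collapses $X$ to one point. The pair is injective. By (R6) and Theorem 1(i),
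$$\mathcal U(m^{(\varepsilon)})\le\mathcal U(m'^{(\varepsilon)})\le\mathcal U(m^{(\varepsilon)})+c(\delta^{(\varepsilon)}),$$
where $\delta$ is the point mass at the collapsed point. The last term tends to zero.

Finally, let $m_n\to m$ on a fixed frame, and fix $k\ge2$. For large $n$ we can write $m_n=(1-\frac1k)m+\frac1k m_n'$ with $m_n'$ a bpa. Theorem 1(ii) and (iii), applied to $\mathcal V$, and the relation $m_n\preceq m^{(1/k)}$ give
$$(1-\tfrac1k)\mathcal V(m)\le\mathcal V(m_n)\le\mathcal U(m^{(2/k)}).$$
Both bounds tend to $\mathcal V(m)$ as $k\to\infty$. This proves (R2). ∎

## 5 Wiring Problems

This section puts the known undecidability results into a form that belief functions can express.

**Definition 3** *A test is a finite set $\Sigma$ together with a Boolean formula $\Phi$ in statements "$w(i)=i$", where the $w$ are words of the free group on $\Sigma$. It is satisfiable if there are actions of this group on finite sets in which the proportion of points $i$ obeying $\Phi$ is arbitrarily close to $1$.*

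**Theorem 3** *(i) (Bowen, Chapman, Lubotzky and Vidick [2, 3]) There is an algorithm that turns a Turing machine into a test which is satisfiable if and only if the machine halts. Hence the unsatisfiable tests are not r.e.*

*(ii) The satisfiable tests are not r.e.*

**Proof.** A subgroup test in [2] is a probability distribution on finitely many formulas of the above kind. Its sofic value is the supremum, over finite actions, of the probability that a random formula holds at a uniform point. By [2, Section 7] and [3, Theorem 1.1], one can compute from a machine a subgroup test whose sofic value is $1$ if the machine halts and less than $1$ otherwise. The conjunction of its formulas of positive weight gives (i).

For (ii), take a finitely presented solvable group with undecidable word problem [13]. Given a word $w$, let $\Phi$ say that all relators fix $i$ and that $w$ moves $i$.

If $w$ is trivial in the group, it is a product of conjugates of relators and their inverses. The proportion of points it moves is then at most a constant times the proportion where $\Phi$ fails, so the test is unsatisfiable.

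If $w$ is non-trivial, use the amenability of the group. Restrict the left translations by generators to Følner sets, and extend them to permutations of these sets. The resulting actions show that the test is satisfiable.

The trivial words are r.e., so the non-trivial ones are not. ∎

**Definition 4** *A wiring problem $W$ consists of a finite set of ports, each marked left or right, a partition of the ports into blocks, and finitely many equations. A link is a pair $(\alpha,\beta)$ of a left and a right port of the same block. An equation is a formal expression*
$$e_1+\dots+e_k=d_1+\dots+d_k\qquad(k\ge1)$$
*whose terms are links. The terms $e_l$ are called supplies and the terms $d_l$ demands. Different occurrences of a link count as different supplies or demands.*

A *wiring of size $N$* gives each port $\alpha$ a permutation $\pi_\alpha$ of $[N]$. We picture $N$ left sites, $N$ right sites and $N$ copies of each block. Port $\alpha$ of copy $\tau$ is plugged into site $\pi_\alpha(\tau)$ on its own side. Each copy of a link $e=(\alpha,\beta)$, called an *instance* of $e$, thus joins a left site $i$ to the right site $\pi_e(i)$, where $\pi_e=\pi_\beta\pi_\alpha^{-1}$.

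A wiring can have two kinds of *error*:

- a copy of a block with two ports plugged into the same site;
- an equation and a left site $i$ for which the multisets $\{\pi_{e_l}(i)\}_l$ and $\{\pi_{d_l}(i)\}_l$ differ.

We call $W$ *solvable* if for every $\varepsilon>0$ it has a wiring of some size $N$ with at most $\varepsilon N$ errors.

**Theorem 4** *Neither the solvable nor the unsolvable wiring problems are r.e.*

**Proof.** We turn a test effectively into a wiring problem that is solvable exactly when the test is satisfiable.

*Step 1: expressing conditions on permutations.* Represent each unknown permutation $x$ by a two-port block with link $e_x$. Add one more two-port block with link $o$. After renumbering the right sites, we may assume that $\pi_o=\mathrm{id}$, and we identify $x$ with $\pi_{e_x}$. Two kinds of condition can be imposed.

(A) *"$x_0(i)\in\{x_1(i),\dots,x_k(i)\}$."* Take new unknowns $y_2,\dots,y_k$ and the equation
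$$e_{x_1}+\dots+e_{x_k}=e_{x_0}+e_{y_2}+\dots+e_{y_k}.$$
The condition holds wherever the equation does.

Conversely, suppose that the condition fails at $\varepsilon N$ points. The permutations $x_1,\dots,x_k$ form a $k$-regular bipartite multigraph. Delete one edge $(i,x_0(i))$ for each $i$ where the condition holds. Deleting at most $2\varepsilon N$ further edges makes all degrees at most $k-1$. By König's edge-coloring theorem, the remainder is a union of $k-1$ matchings. Extend them to permutations $y_2,\dots,y_k$. The equation then has at most $3\varepsilon N$ errors.

(B) *"$z=xy$, and $x,y$ have no fixed points."* Take a new block with left ports $\alpha,\alpha'$ and right ports $\beta,\beta'$, and the equations
$$(\alpha,\beta)=e_y,\qquad(\alpha',\beta)=o,\qquad(\alpha',\beta')=e_x,\qquad(\alpha,\beta')=e_z .$$
They say that the copy with $\alpha$ at $i$ has $\beta$ and $\alpha'$ at the sites numbered $y(i)$, and $\beta'$ at $xy(i)=z(i)$. Its four sites are distinct exactly when $y(i)\ne i$ and $x(y(i))\neq y(i)$.

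In both cases, the proportion of errors can be made to tend to zero exactly when the proportion of points violating the condition tends to zero.

*Step 2: expressing a test.* Write $\Phi$ as a conjunction of non-empty clauses. Write its words as strings of a common length $\ell\ge2$ over $\Gamma=\Sigma\cup\Sigma^{-1}\cup\{1\}$. Let $O$ be the string of $\ell$ ones. Introduce an unknown $x_v$ for each non-empty string $v$ of length at most $\ell$, and unknowns $q_w,z_w$ for each word $w$ of $\Phi$. Impose the following:

- by (B), $x_{sv}=x_sx_v$ for $s\in\Gamma$ and $1\le|v|<\ell$, and $z_w=q_wx_w$;
- by (A) with $k=1$, $x_{s1}=x_{1s}$ and $x_{ss^{-1}}=x_{11}$ for $s\in\Gamma$;
- by (A), for each clause $\bigvee_{w\in P}[w(i)=i]\vee\bigvee_{w\in Q}[w(i)\ne i]$,
$$x_O(i)\in\{x_w(i):w\in P\}\cup\{z_w(i):w\in Q\}.$$

Given an action on a finite set $T$, let the group act on the first factor of $T\times\mathbb Z_{\ell+1}$, and let $\rho$ shift the second factor. Put $x_v=\rho^{|v|}v$. Let $q_w$ equal $w^{-1}$ on the points moved by $w$ and $\rho$ on the others, and put $z_w=q_wx_w$. The $x_v$ and $q_w$ are permutations without fixed points, and the first two groups of conditions hold exactly. The third holds wherever $\Phi$ does.

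Conversely, suppose that all conditions hold outside a proportion $\varepsilon$ of the points. Let $s\in\Sigma$ act as $x_1^{-1}x_s$. Outside a proportion $O(\varepsilon)$, the first two groups of conditions give
$$x_w(i)=x_1^\ell w(i),\qquad x_O(i)=x_1^\ell(i),\qquad z_w(i)\ne x_w(i).$$
At such points, $x_O(i)=x_w(i)$ implies $w(i)=i$, and $x_O(i)=z_w(i)$ implies $w(i)\ne i$. So $\Phi$ fails on a proportion $O(\varepsilon)$ of the points. Theorem 3 completes the proof. ∎

## 6 The Belief Functions of a Wiring Problem

Fix a wiring problem $W$. Adding a two-port block if necessary, assume that it has ports on both sides. Constants in this section depend only on $W$.

Give each port and each equation its own odd prime. Write $p_\alpha$ for the prime of a port. For a supply $e$ or a demand $d$, write $p_e$ or $p_d$ for the prime of its equation. With $e$ ranging over all supplies, put
$$X_L=\prod_{\alpha\text{ left}}\mathbb Z_{p_\alpha}\times\prod_e(\mathbb Z_2\times\mathbb Z_{p_e}),\qquad X_R=\prod_{\beta\text{ right}}\mathbb Z_{p_\beta}\times\prod_e\mathbb Z_{p_e}.$$
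Let $\mu_L$ and $\mu_R$ be the uniform Bayesian bpa's on these frames, each discounted by $\frac12$. Our first bpa is
$$\mu=\mu_L\otimes\mu_R .$$

For each block $t$, put
$$Y_t=\prod_{\alpha\in t}\mathbb Z_{p_\alpha}\times\prod_{e\text{ in }t}(\mathbb Z_2\times\mathbb Z_{p_e})\times\prod_{d\text{ in }t}\mathbb Z_{p_d}.$$
The coordinates of $y\in Y_t$ are written $y_\alpha$, $(\bar y_e,y_e)$ and $y_d$. We call $\bar y_e$ the *switch* of $e$ and $y_e$ its *value*. Switch $0$ *selects* the left port of $e$, and switch $1$ selects the right port.

For $E\subseteq t$, let $F(y,E)$ consist of the $y'\in Y_t$ such that

- $y'_\alpha=y_\alpha$ if $\alpha\notin E$;
- $\bar y'_e=\bar y_e$ if the left port of $e$ is not in $E$;
- $y'_e=y_e$ if the port selected by $\bar y'_e$ is not in $E$;
- $y'_d=y_d$ if neither port of $d$ is in $E$.

Thus $y\in F(y,E)$ and $F(y,\emptyset)=\{y\}$. Let $\nu_t$ be the law of $F(y,E)$ for independent uniform $y\in Y_t$ and $E\subseteq t$. Our second bpa is
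$$\nu=\bigotimes_t\nu_t .$$

Both $\mu$ and $\nu$ are rational and computable from $W$. Their frames have the same size, since every equation has as many demands as supplies. Each of the two random sets contains a uniformly distributed point. Therefore
$$AU(\mu)=AU(\nu)=\log(|X_L||X_R|)=\sum_t\log|Y_t|=:\lambda>0 .\tag{2}$$

We use the following model of $\mu^{\otimes N}$. Let $u$ be uniform in $X_L^N\times X_R^N$, with one entry $u_i$ for each of the $2N$ sites. Let $Z$ be an independent, uniformly random set of sites. Then $\mu^{\otimes N}$ is the law of the set $S$ of points that agree with $u$ outside $Z$.

**Theorem 5** *If $W$ is solvable, then $\mathcal U(\mu)\le\mathcal U(\nu)$ for every $\mathcal U$ satisfying (R0), (R1) and (R3)–(R6).*

**Proof.** Take a wiring of size $N$ with at most $\varepsilon N$ errors. For each equation and each left site where it has no error, match its demand instances there bijectively with its supply instances there, preserving the right site. Call a copy of a block *good* if its sites are distinct and all its demand instances are matched. All but $O(\varepsilon N)$ copies are good.

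An instance of a supply $e$ joining $i$ to $j$ owns three coordinates of $u$: the pair $(\sigma,v)\in\mathbb Z_2\times\mathbb Z_{p_e}$ indexed by $e$ in $u_i$, and the coordinate $v'$ indexed by $e$ in $u_j$. Different instances own different coordinates.

For each good copy of $t$, define a map $g$ into $Y_t$ as follows.

- A port $\alpha$ outputs the coordinate indexed by $\alpha$ at its site.
- A supply outputs the switch $\sigma$, together with $v$ if $\sigma=0$ and $v'$ if $\sigma=1$.
- A demand outputs $v+v'$ for the supply instance matched with it.

We check that $g(\mu^{\otimes N})\preceq\nu_t$. The set $E$ of ports whose sites lie in $Z$ is a uniform subset of $t$. Obtain $y$ from $g(u)$ by setting $y_e=v'$ whenever the left port of $e$ is in $E$. From each pair $(v,v')$, the point $y$ uses at most one member and possibly the sum. Hence $y$ is uniform given $Z$. The four conditions defining $F$ give $g(S)\subseteq F(y,E)$, as required.

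A supply output and the matched demand output together determine $(\sigma,v,v')$. So the maps of the good copies determine $u$ at all but $O(\varepsilon N)$ sites. Adding the projections onto those sites makes the family injective. By Theorem 1(i), (ii) and (R5),
$$N\,\mathcal U(\mu)\le N\,\mathcal U(\nu)+O(\varepsilon N)\,\mathcal U(\mu).$$
Divide by $N$ and let $\varepsilon\to0$. ∎

For the converse, we show that every efficient encoding of $\mu^{\otimes N}$ by copies of $\nu$ yields a wiring.

**Definition 5** *A map $g:X_L^N\times X_R^N\to Y_t$ is local if $g(u)$ is uniform and there are distinct sites $i_\alpha$, $\alpha\in t$, with the following properties.*

- *The coordinate $g_\alpha$ depends only on $u_{i_\alpha}$.*
- *The switch of a supply $(\alpha,\beta)$ depends only on $u_{i_\alpha}$. Its value is a function of $u_{i_\alpha}$ where the switch is $0$, and a function of $u_{i_\beta}$ where the switch is $1$.*
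- *The coordinate of a demand $(\alpha,\beta)$ depends only on $(u_{i_\alpha},u_{i_\beta})$.*

We need the Efron-Stein decomposition [16, Section 8.3]. For a map $\varphi$ of $u$ into a finite set, let $\hat\varphi(u)$ be the indicator vector of $\varphi(u)$. There is an orthogonal decomposition $\hat\varphi=\sum_J\hat\varphi_J$ over sets $J$ of sites, in which $\hat\varphi_J$ depends only on $u_J$ and $\mathbb E(\hat\varphi\mid u_I)=\sum_{J\subseteq I}\hat\varphi_J$. The weights $\omega_J(\varphi)=\mathbb E\|\hat\varphi_J\|^2$ sum to $1$, and $\omega_\emptyset(\varphi)=\sum_y\Pr(\varphi(u)=y)^2$.

If $u'$ is obtained from $u$ by resampling the sites of any independent random set $Z$, then
$$\Pr(\varphi(u)\ne\varphi(u'))=\sum_J\Pr(J\cap Z\ne\emptyset)\,\omega_J(\varphi).\tag{3}$$
For uniform $Z$, this gives
$$\Pr(\varphi(u)\ne\varphi(u'))\ge\tfrac12\bigl(1-\omega_\emptyset(\varphi)\bigr)+\tfrac14\sum_{|J|\ge2}\omega_J(\varphi).\tag{4}$$
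Also, the most likely value $\psi(u_I)$ of $\varphi(u)$ given $u_I$ satisfies
$$\Pr(\varphi(u)\ne\psi(u_I))\le\sum_{J\not\subseteq I}\omega_J(\varphi).\tag{5}$$

In the rest of this section, $N$ and the maps depend on an index $n\to\infty$. By $o(N)$ we mean a quantity whose ratio to $N$ tends to zero.

**Lemma 6** *Let $f$ be a random map into $Y_t$ such that $f(\mu^{\otimes N})\preceq\nu_t^{(1/n)}$ and $H(f(u)\mid f)\to\log|Y_t|$. Then for large $n$ there is a local map $g$, depending on $f$, such that $\Pr(f(u)\ne g(u))\to0$.*

**Proof.** Let $u'$ be obtained by resampling $u$ on $Z$. Given $f$ and $S$, the points $u,u'$ are independent and uniform in $S$. Couple all these variables with a uniform pair $(y,E)$ so that $f(S)\subseteq F(y,E)$ with probability at least $1-1/n$. By the entropy hypothesis, the law of $f(u)$ given $f$ tends in probability to the uniform law.

*Step 1: the port coordinates have little weight on sets of two or more sites.* Fix $\alpha\in t$ and put $p=p_\alpha$. Let $B_\alpha$ be the event that $f_\alpha$ is not constant on $S$. Outside probability $1/n$, it implies $\alpha\in E$. Hence
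$$\Pr(f_\alpha(u)\ne f_\alpha(u'))\le(1-\tfrac1p)\Pr(B_\alpha)\le(1-\tfrac1p)(\tfrac12+\tfrac1n).$$
Compare this with (4), using $\mathbb E\,\omega_\emptyset(f_\alpha)\to1/p$. We obtain $\Pr(B_\alpha)\to\frac12$, so $B_\alpha$ and $\{\alpha\in E\}$ coincide up to probability $o(1)$. We also obtain $\mathbb E\,\eta\to0$, where $\eta=\sum_{|J|\ge2}\omega_J(f_\alpha)$.

*Step 2: each port coordinate essentially depends on one site.* This is a version of the Friedgut-Kalai-Naor theorem [7]. We prove it by splitting the sites into two groups, an idea also used in [11].

Fix $f$ and write $\varphi=f_\alpha$. For a set $I$ of sites, put $\omega(I)=\sum_{i\in I}\omega_{\{i\}}(\varphi)$. Let $v$ be an independent copy of $u$. Let $u^1$ equal $v$ on $I$ and $u$ elsewhere, and let $u^2$ equal $u$ on $I$ and $v$ elsewhere. Put $A_l=\{\varphi(u)\ne\varphi(u^l)\}$ for $l=1,2$.

The integer vector
$$\hat\varphi(u)+\hat\varphi(v)-\hat\varphi(u^1)-\hat\varphi(u^2)$$
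has mean square $O(\eta)$, because the terms with $|J|\le1$ cancel. It is non-zero on $A_1\cap A_2$. Hence $\Pr(A_1\cap A_2)=O(\eta)$.

Next, $\hat\varphi(u)-\hat\varphi(u^1)$ has norm $\sqrt2$ on $A_1$ and is zero elsewhere. It differs by mean square $O(\eta)$ from $\sum_{i\in I}(\hat\varphi_{\{i\}}(u)-\hat\varphi_{\{i\}}(v))$. So $A_1$ agrees, up to probability $O(\eta)$, with an event determined by $(u_I,v_I)$. The same holds for $A_2$ with the complement $I^c$, and these two approximating events are independent. With (3), we get
$$\omega(I)\,\omega(I^c)\le\Pr(A_1)\Pr(A_2)=O(\eta).$$

Thus there is $\kappa=O(\sqrt\eta)$ such that $\min(\omega(I),\omega(I^c))\le\kappa$ for every $I$. Order the sites, and let $i_\alpha$ be the first at which the cumulative weight exceeds $\kappa$, or any site if there is none. The other sites have total weight at most $2\kappa$. By (5), after averaging over $f$, we have $f_\alpha(u)=\psi_\alpha(u_{i_\alpha})$ with probability $1-o(1)$. Here $i_\alpha$ and $\psi_\alpha$ depend only on $f$.

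*Step 3: the sites are distinct.* The function $\psi_\alpha$ is non-constant with probability $1-o(1)$. Suppose that it is non-constant, that $i_\alpha\in Z$, and that $B_\alpha$ fails. Then $f_\alpha$ and $\psi_\alpha$ differ on a proportion at least $2^{-\lambda}$ of $S$. This situation therefore has probability $o(1)$.

Since $\Pr(i_\alpha\in Z)=\frac12$, the events $\{i_\alpha\in Z\}$, $B_\alpha$ and $\{\alpha\in E\}$ coincide up to probability $o(1)$. For $\alpha\ne\beta$, it follows that
$$\tfrac14=\Pr(\alpha,\beta\in E)=\Pr(i_\alpha,i_\beta\in Z)+o(1)=\tfrac14+\tfrac14\Pr(i_\alpha=i_\beta)+o(1).$$
So the sites are distinct with probability $1-o(1)$.

*Step 4: rounding to a local map.* Put $I=\{i_\alpha:\alpha\in t\}$ and $E_Z=\{\alpha:i_\alpha\in Z\}$. With probability $1-o(1)$, both $f(u)$ and $f(u')$ lie in $F(y,E_Z)$. This set is a singleton when $Z\cap I=\emptyset$, an event of probability at least $2^{-|t|}$ given $f$.

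Applying (3) conditionally on this event gives $\mathbb E\sum_{J\not\subseteq I}\omega_J(f)\to0$. By (5), $f$ agrees with probability $1-o(1)$ with a map $g$ that depends only on $u_I$. Since $u'$ is also uniform, $g(u)$ and $g(u')$ lie in a common set of the form $F(\cdot,E_Z)$ with probability $1-o(1)$.

Given $f$, every possible value of $(Z\cap I,u_I,u'_I)$ has probability bounded below by a positive constant. Hence the following holds exactly, for all $f$ outside an event of probability $o(1)$: for every $E'\subseteq t$, any two points that agree at the sites $i_\alpha$, $\alpha\notin E'$, have their $g$-values in a common set $F(\cdot,E')$. Taking $E'=t\setminus\{\alpha\}$ for each port, and $E'=t\setminus\{\alpha,\beta\}$ for each demand, gives the three listed properties of Definition 5.

Finally, the law of $g(u)$ given $f$ lies in a fixed finite set and tends in probability to the uniform law. It is therefore exactly uniform with probability $1-o(1)$. So $g$ is local with probability $1-o(1)$. For the remaining $f$, replace $g$ by any local map. ∎

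The *deficiency* of a family of random variables is the sum of their entropies minus their joint entropy. It vanishes exactly when they are independent. It is at least the sum of the deficiencies of any disjoint subfamilies.

**Lemma 7** *Suppose that for each block $t$ there are $N+o(N)$ local maps into $Y_t$, and that the family of all their values at $u$ has deficiency $o(N)$. Then $W$ is solvable.*

**Proof.** Choose $M\ge2$ such that $M\ge3k$ whenever an equation has $k$ supplies. The joint laws of at most $M$ local maps belong to a finite set that does not depend on $N$. So every dependent subfamily of at most $M$ maps has deficiency at least a fixed $\gamma>0$.

Remove a maximal collection of disjoint such subfamilies. This removes $o(N)$ maps. Any $M$ or fewer of the remaining maps are independent, so all their coordinates are independent and uniform.

We now use divisibility. If an event depends only on certain sites, then the denominator of its probability divides the product of their alphabet sizes. The prime $p_\alpha$ divides the alphabet size on the side of $\alpha$ exactly once, and does not divide the other alphabet size. The event $\{g_\alpha=0\}$ has probability $1/p_\alpha$, so $i_\alpha$ is on the side of $\alpha$. Two remaining maps cannot use the same site for $\alpha$, since that site would then support an event of probability $1/p_\alpha^2$.

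Each block therefore has between $N-o(N)$ and $N$ remaining maps. Regard them as copies of the block, with port $\alpha$ plugged into $i_\alpha$. Add $o(N)$ copies to complete a wiring of size $N$. Only the added copies can have errors of the first kind.

Call a site *clean* if no added copy is plugged into it. For all but $o(N)$ left sites $i$, the site $i$ and all the sites $\pi_d(i)$ are clean. We show that every equation holds at such an $i$.

Fix an equation with $k$ supplies and prime $p$. Let $j=\pi_d(i)$ for one of its demands. Suppose that $r$ of its demand instances and $s$ of its supply instances join $i$ to $j$. The equation has $k$ supply instances at $i$, and $k-s$ further ones at $j$. Define three events:

- $\Omega_1$: the $k$ supply instances at $i$ have switch $0$ and value $0$, and the $r$ demand instances output $0$;
- $\Omega_2$: the $k-s$ further instances have switch $1$;
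- $\Omega_3$: the functions of $u_j$ that give the values of these further instances under switch $1$ all vanish.

At most $M$ maps are involved. Therefore
$$\Pr(\Omega_1\cap\Omega_2\cap\Omega_3)=(2p)^{-(2k-s)}p^{-r},\qquad\Pr(\Omega_2)=2^{-(k-s)}.$$
The event $\Omega_1\cap\Omega_3$ depends only on $(u_i,u_j)$, while $\Omega_2$ depends only on left sites other than $i$. The two are independent, and so
$$\Pr(\Omega_1\cap\Omega_3)=2^{-k}p^{-(2k-s+r)}.$$
The exponent of $p$ in $|X_L||X_R|$ is $2k$. Hence $r\le s$.

Thus the multiset of demand endpoints at $i$ is contained in the multiset of supply endpoints. Both have $k$ elements, so they are equal. The wiring has $o(N)$ errors. ∎

**Theorem 8** *If $W$ is not solvable, then some $\mathcal V\in\mathcal M(0,1)$ has $\mathcal V(\mu)>\mathcal V(\nu)$.*

**Proof.** For a bpa $m$ on $X$, put
$$\Lambda(m)=\sup H(f(u)\mid f)\le\log|X|,$$
where the supremum is over all $N$ and all random maps $f$ with $f(\mu^{\otimes N})\preceq m$. Suitable random constant maps always qualify.

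If $m$ is Bayesian and $f(\mu^{\otimes N})\preceq m^{(\varepsilon)}$, then $f$ is constant on $S$ with probability at least $1-\varepsilon$. By (4), $\mathbb E(1-\omega_\emptyset(f))\le2\varepsilon$. On a fixed finite set, entropy tends to zero as $\omega_\emptyset\to1$. Hence $\Lambda(m^{(\varepsilon)})\to0$.

Define price functions by $c_n=n\Lambda$, with the single exception
$$c_n(\nu^{(1/n)})=\min\{1,\ n\Lambda(\nu^{(1/n)})\}.$$
Each $c_n$ satisfies the hypothesis of Theorem 2. Let $D_n$ be the corresponding asymptotic cost.

Suppose first that $D_n(\mu)>1$ for some $n$. Theorem 2 gives a measure $\mathcal V$, vanishing on Bayesian bpa's, with $\mathcal V(\mu)>1\ge\mathcal V(\nu)$. Applying Theorem 1(i) to a binary coding of the frame of $\mu$ shows that $\mathcal V(\mathrm{vac}_{\{0,1\}})>0$. Dividing by this number gives the required measure.

It remains to show that $W$ is solvable if $D_n(\mu)\le1$ for all $n$. In that case, for each $n$ choose $N$ and an encoding of $\mu^{\otimes N}$ of cost at most $(1+\frac1n)N$. Let $\theta$ be its random list of maps.

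Call an entry *main* if it equals $\nu^{(1/n)}$ and has price $1$. There are $K\le(1+\frac1n)N$ main entries. By the definition of $\Lambda$, the outputs of all the other maps have total entropy at most $2N/n$ given $\theta$.

Split the main maps into components $f_{t,j}$ with values in $Y_t$, for $j\in[K]$. Then $f_{t,j}(\mu^{\otimes N})\preceq\nu_t^{(1/n)}$. The support of $\mu^{\otimes N}$ is its whole frame, so injectivity gives
$$H\bigl(u\mid(f_{t,j}(u))_{t,j},\theta\bigr)=o(N).\tag{6}$$
Consequently,
$$N\lambda-o(N)\le\sum_{t,j}H(f_{t,j}(u)\mid\theta)\le K\lambda .$$
Thus $K=N+o(N)$, and for each $t$ the average of $H(f_{t,j}(u)\mid\theta)$ over $j$ tends to $\log|Y_t|$.

Apply Lemma 6 to $f_{t,j}$ with $j$ chosen uniformly at random. It gives local maps $g_{t,j}$, depending on $\theta$, whose average probability of disagreement with $f_{t,j}$ tends to zero. By Fano's inequality,
$$\sum_{t,j}H\bigl(f_{t,j}(u)\mid g_{t,j}(u),\theta\bigr)=o(N).$$
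So (6) also holds for the $g_{t,j}$. Fix a value of $\theta$ for which the conditional entropy is at most its average. The variables $g_{t,j}(u)$ then have joint entropy $N\lambda-o(N)$, while their entropies sum to $K\lambda$. Their deficiency is $o(N)$, and Lemma 7 shows that $W$ is solvable. ∎

## 7 Impossibility of an Effective Characterization

We can now prove the two main results.

**Theorem 9** *Let $0\le a<b$. Among pairs of rational bpa's, neither the pairs with $m\le_{a,b}m'$ nor the remaining pairs are r.e. In particular, the relation $\le_{a,b}$ is undecidable. This remains true when $m$ is a product of two uniform distributions, each discounted by $\frac12$, and $AU(m)=AU(m')$.*

**Proof.** Let $\mu,\nu$ be constructed from a wiring problem $W$. If $W$ is solvable, then $\mu\le_{a,b}\nu$ by Theorem 5.

If $W$ is not solvable, take $\mathcal V$ from Theorem 8 and put
$$\mathcal U=a\,AU+(b-a)\,\mathcal V .\tag{7}$$
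Then $\mathcal U\in\mathcal M(a,b)$, and (2) gives $\mathcal U(\mu)>\mathcal U(\nu)$.

So $\mu\le_{a,b}\nu$ if and only if $W$ is solvable. Theorem 4 gives the result. ∎

Call a sequence $\mathcal U_1,\mathcal U_2,\dots$ *computable* if some algorithm, given $n$, a rational bpa $m$ and a rational $\varepsilon>0$, returns $\mathcal U_n(m)$ to within $\varepsilon$.

**Theorem 10** *Let $\mathcal U_1,\mathcal U_2,\dots$ be a computable sequence of functions satisfying (R0), (R1) and (R3)–(R6), with arbitrary units. Then there are rational bpa's $m,m'$ such that*
$$\mathcal U_n(m)\le\mathcal U_n(m')\quad\text{for all }n,$$
*while every class $\mathcal M(a,b)$ with $0\le a<b$ contains a measure $\mathcal U$ with $\mathcal U(m)>\mathcal U(m')$. This $\mathcal U$ is not a pointwise limit of non-negative linear combinations of the $\mathcal U_n$.*

**Proof.** Consider the wiring problems for which $\mathcal U_n(\mu)>\mathcal U_n(\nu)$ for some $n$. They form an r.e. set, since a strict inequality is detected at finite precision. By Theorem 5, all of them are unsolvable.

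By Theorem 4, the unsolvable problems are not r.e., so one of them lies outside this set. Take its $\mu$ and $\nu$ for $m$ and $m'$, and define $\mathcal U$ by (7). The last assertion follows because the inequality satisfied by every $\mathcal U_n$ is preserved by non-negative combinations and limits. ∎

Theorem 10 also excludes integral representations. Suppose that a family of measures depends continuously on a parameter in $[0,1]^d$ and is computable at rational parameters. Apply the theorem to the rational parameters. The resulting inequality extends to the whole family, and then to all its integrals against non-negative weights.

## 8 Conclusion

The requirements that leave two entropies in probability theory leave, in DST, a class that no computable family generates. This is so even with continuity and monotone dispensability. It already happens for pure nonspecificity measures, where $a=0$, and for measures that extend the Shannon entropy and give ignorance an arbitrarily small extra weight. The consequences of the requirements cannot be listed either: by Theorem 9, every sound effective system of derivation rules misses some valid comparison.

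These results concern exactly (R0)–(R6) with unequal units. They do not address equal units or stronger axioms, such as branching, monotonicity under coarsening, or monotonicity for the pointwise order of belief functions. They show that any effective characterization that ranks ignorance above chance must assume something beyond (R0)–(R6).

## References

[1] J. Aczél, B. Forte, and C. T. Ng. Why the Shannon and Hartley entropies are 'natural'. *Advances in Applied Probability*, 6, 1974.

[2] L. Bowen, M. Chapman, A. Lubotzky, and T. Vidick. The Aldous-Lyons conjecture I: Subgroup tests. arXiv:2408.00110.

[3] L. Bowen, M. Chapman, and T. Vidick. The Aldous-Lyons conjecture II: Undecidability. arXiv:2501.00173.

[4] A. Bronevich and G. J. Klir. Measures of uncertainty for imprecise probabilities: An axiomatic approach. *International Journal of Approximate Reasoning*, 51, 2010.

[5] M. M. Day. Amenable semigroups. *Illinois Journal of Mathematics*, 1, 1957.

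[6] D. Dubois and H. Prade. Properties of measures of information in evidence and possibility theories. *Fuzzy Sets and Systems*, 24, 1987.

[7] E. Friedgut, G. Kalai, and A. Naor. Boolean functions whose Fourier transform is concentrated on the first two levels. *Advances in Applied Mathematics*, 29, 2002.

[8] T. Fritz. Resource convertibility and ordered commutative monoids. *Mathematical Structures in Computer Science*, 27, 2017.

[9] D. Harmanec. Toward a characterization of uncertainty measure for the Dempster-Shafer theory. In *Uncertainty in Artificial Intelligence*, pages 255–261, 1995. arXiv:1302.4955.

[10] D. Harmanec and G. J. Klir. Measuring total uncertainty in Dempster-Shafer theory: A novel approach. *International Journal of General Systems*, 22, 1994.

[11] J. Jendrej, K. Oleszkiewicz, and J. O. Wojtaszczyk. On some extensions of the FKN theorem. *Theory of Computing*, 11, 2015.

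[12] R. Jiroušek and P. P. Shenoy. A new definition of entropy of belief functions in the Dempster-Shafer theory. *International Journal of Approximate Reasoning*, 92, 2018.

[13] O. G. Kharlampovich. A finitely presented solvable group with unsolvable word problem. *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya*, 45, 1981.

[14] C. T. Li. Undecidability of network coding, conditional information inequalities, and conditional independence implication. *IEEE Transactions on Information Theory*, 69, 2023.

[15] Y. Maeda and H. Ichihashi. An uncertainty measure with monotonicity under the random set inclusion. *International Journal of General Systems*, 21, 1993.

[16] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[17] T. Pellegrini and M. Brunelli. Uncertainty measures in evidence theory: A genealogy. *IEEE Transactions on Systems, Man, and Cybernetics: Systems*, 56(3), 2026.

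[18] A. Ramer. Uniqueness of information measure in the theory of evidence. *Fuzzy Sets and Systems*, 24, 1987.

[19] M. Scandi and J. Surace. Undecidability in resource theory: Can you tell theories apart? arXiv:2105.09341.

[20] V. Strassen. The asymptotic spectrum of tensors. *Journal für die reine und angewandte Mathematik*, 384, 1988.
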